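# An exact high-gain law for persistently excited agreement protocols with dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edge agreement protocols whose $p$ link weights are persistently exciting and whose edge Laplacian is an arbitrary positive definite matrix of condition number at most $\kappa>1$. Each link is assumed to have a dwell time, but different links may switch arbitrarily close together. For on–off links and gain $k\ge1$, the worst-case exponential rate over this class is of exact order $\min\{k,p\}^{-\theta}$, where $\theta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. High gain therefore slows the worst case by a power law until the rate saturates, even for $\kappa$ close to one. For weights $g_i^2$ with Lipschitz $g_i$ and a dwell time, the worst rate over all network sizes is of exact order $k^{-\theta/3}$. The guarantees extend to smooth strongly convex potentials. They are attained by linear periodic systems when the excitation level, dwell time and ramp time are at most fixed fractions of the persistence window.

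## I. Introduction

Agents in a network often reach agreement over links that are only intermittently available. On a fixed graph, multiplying the feedback gain multiplies the convergence rate. With intermittent links this fails, and the designer needs to know what law replaces it.

Zelazo and Mesbahi [1] rewrote consensus as a stabilization problem for edge states. Roy Chowdhury and Srikant [2] combined this with persistence of excitation (PE). On a tree with $p$ edges their system is
$$\dot r=-kAW(t)r, \tag{1}$$
where $A$ is the positive definite edge Laplacian and $W(t)$ is the diagonal matrix of link weights. Their rate estimate uses $A$ only through its size and extreme eigenvalues, and decays like $1/(kp)$ at high gain. Their simulations instead show a rate that levels off. This leaves open what rate the spectral data really guarantee, and where saturation occurs.

Related work suggests both behaviors. For gradient flows $\dot x=-S(t)x$ with a general PE matrix $S$, Chitour, Mason and Prandi [3] proved that the classical loss of order $1/k$ cannot be avoided. Their excited directions may vary continuously, whereas (1) has finitely many fixed directions. At infinite gain, (1) becomes a product of projections from a finite family. Such products obey convergence and displacement estimates with constants depending on the family [4], [5]. For cyclic Gauss–Seidel, the dependence on dimension is studied by Oswald [6] and by Sun and Ye [7]. These results do not identify an exponent of the gain for (1).

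We determine that exponent, and the saturation level, when each link has its own dwell time. The upper and lower bounds match up to constant factors, with no logarithmic loss. The slowdown comes from a staggered handover, in which one group of links is replaced by another, one pair at a time.

The worst case is taken over all positive definite $A$ with the given spectral bounds. Section II shows that all of them arise from networks. Our guarantees apply in particular to scalar consensus on trees, but the slow examples use the larger class.

Several ingredients are classical. Causal and anticausal multipliers go back to absolute stability theory [8]. The slow examples use the coefficients of fractional differencing [9] and Krein's extension theorem [10]. Their comparison with a reference path follows the idea of union bounds for products of projections [11]. The number $1-\theta=\frac4\pi\arctan\kappa^{-1/2}$ is also the sharp Hölder exponent of Piccinini and Spagnolo for isotropic planar elliptic equations [12], although we do not use their theorem.

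Section II fixes the model. Section III states and proves the main result. Section IV gives an example, and Section V concludes.

## II. Preliminaries

### A. Edge agreement

Let $E$ be the incidence matrix of a tree. Under the protocol $\dot\xi=-kEW(t)E^T\xi$, the edge state $r=E^T\xi$ satisfies (1) with $A=E^TE$.

Every positive definite matrix arises, up to a scalar, once one agent has a vector state. Take a star with hub $\xi_0\in\mathbb R^p$ and scalar leaves $\xi_i$, where link $i$ measures $r_i=\xi_i-f_i^T\xi_0$. The protocol
$$\dot\xi_i=-kw_ir_i,\qquad \dot\xi_0=k\sum_iw_if_ir_i$$
gives (1) with $A=I+F^TF$, where $F=[f_1,\dots,f_p]$.

With $r=Ax$, equation (1) becomes $\dot x=-kWAx$. This also describes agents $\dot x_i=g_i(t)u_i$ with singular actuators, under the feedback $u_i=-kg_i(Ax)_i$. We treat the more general system
$$\dot x=-kW(t)\,r,\qquad r=\nabla V(x),\qquad x\in\mathbb R^p. \tag{2}$$
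Here $V$ is $C^2$, has its minimum $V(0)=0$, and satisfies
$$(1-\varepsilon)I\preceq\nabla^2V\preceq(1+\varepsilon)I,\qquad \varepsilon=\frac{\kappa-1}{\kappa+1}\in(0,1). \tag{3}$$
Centering the spectral bounds at $1$ only rescales $k$. By (3), the map $x\mapsto x-\nabla V(x)$ is $\varepsilon$-Lipschitz.

### B. Persistence, dwell time and rates

Fix $T,\mu,\tau>0$ and $M\ge1$.

**Definition II.1.** A measurable weight $w:[0,\infty)\to[0,1]$ is *admissible* if:

1. (Persistence) $\int_t^{t+T}w\ge\mu$ for all $t\ge0$.
2. (Dwell time) On every interval of length $\tau$ there is a monotone function $\bar w$ with $\bar w\le w\le M\bar w$.

An admissible weight is *on–off* if its values lie in $\{0\}\cup[1/M,1]$. For $q,L>0$, it is *$(q,L)$-smooth* if $w=g^q$ with $g\ge0$ and $g$ $L$-Lipschitz.

For on–off weights, condition 2 says that a link switches at most once in any interval of length $\tau$. No relation between different links is imposed.

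The *rate* of (2) is
$$\inf_{x(0)\ne0}\ \liminf_{t\to\infty}\ -\frac1t\ln\|x(t)\|.$$
We take its infimum over all $V$ satisfying (3) and over three classes of weights:

- $\rho_{\rm on/off}(k,p)$: on–off weights, in dimension $p$;
- $\rho_{\rm adm}(k)$: admissible weights, in all dimensions;
- $\rho_{q}(k)$: $(q,L)$-smooth weights, in all dimensions.

The letters $c,C$ denote positive constants depending only on $\kappa,T,\mu,\tau,M,q,L$, and never on $k$ or $p$. The symbol $\asymp$ means equality up to such constants.

**Theorem II.1** (Krein [10]). *Let $U$ be a subspace of a Euclidean space $X$. Let $B_0:U\to X$ be linear, with $\langle B_0u,u'\rangle=\langle u,B_0u'\rangle$ and $\|B_0u\|\le\varepsilon\|u\|$ for $u,u'\in U$. Then $B_0$ extends to a symmetric operator on $X$ of norm at most $\varepsilon$.*

The real case follows from the complex one by taking real parts.

## III. Main Result

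Define
$$\boxed{\ \theta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\in(0,1).\ }$$

**Theorem III.1.** *Let $k\ge1$.*

*(a) Suppose all weights are admissible. Put $N=k$ in general, $N=\min\{k,p\}$ if they are on–off, and $N=k^{1/(q+1)}$ if they are $(q,L)$-smooth. Then every solution of (2) satisfies*
$$\|x(t)\|\le C\exp\!\big(-cN^{-\theta}(t-s)\big)\|x(s)\|,\qquad t\ge s\ge0.$$

*(b) Suppose $\mu,\tau\le T/4$, $L\ge16/T$ and $p\ge2$. Then*
$$\rho_{\rm on/off}(k,p)\asymp\min\{k,p\}^{-\theta},\qquad \rho_{\rm adm}(k)\asymp k^{-\theta},\qquad \rho_q(k)\asymp k^{-\theta/(q+1)}.$$
*These orders are attained by quadratic $V$ and $T$-periodic weights that rise and fall at most once per period.*

The proof of (a) rests on a bound for how far the state can move while dissipating little energy.

**Lemma III.1.** *Let $x$ be an absolutely continuous curve on a compact interval $J$ of length $\ell$, and let $r=\nabla V(x)$. Let each $\omega_i:J\to[0,N]$ be monotone, in either direction. Put*
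$$\mathcal E=\int_J\sum_i\Big(\omega_ir_i^2+\frac{\dot x_i^2}{\omega_i}\Big)dt,$$
*with $0/0=0$. Then, for a constant depending only on $\kappa$,*
$$\|x(t')-x(t)\|^2\le C(N\ell)^\theta\,\mathcal E\qquad(t,t'\in J).$$

*Proof.* Assume $\mathcal E<\infty$. It suffices to treat the endpoints of $J$. Rescaling $J$ to $[0,1]$ and multiplying $\omega_i$ and $N$ by $\ell$ preserves $\mathcal E$, so take $J=[0,1]$.

Write $\Omega(t)=\sum_i\omega_i(t)r_i(t)^2$. We first prove
$$\|x(1)-x(0)\|^2\le CN^\theta\mathcal E',\qquad \mathcal E'=\mathcal E+\Omega(0)+\Omega(1). \tag{4}$$
Extend $x$ and $r$ by constants to $\mathbb R$, and set $u=\dot x$, $v=\dot r$. Then
$$\|u\|_{L^2}^2\le N\mathcal E,\qquad \|v\|_{L^2}\le2\|u\|_{L^2}. \tag{5}$$
This proves (4) if $N\le1$, so assume $N>1$.

*Step 1: a multiplier for each link.* For $\lambda\ge1$ let
$$z(t)=\frac{t^{-\theta}e^{-\lambda t}}{\Gamma(1-\theta)}\,\mathbf 1_{t>0},\qquad \hat z(\xi)=(\lambda+\mathrm i\xi)^{\theta-1}.$$
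Put $z_i=z$ if $\omega_i$ is nonincreasing, and $z_i(t)=z(-t)$ otherwise. Convolution with $z_i$ thus samples only times at which $\omega_i$ is at least as large as it is now. We claim that, uniformly in $\lambda$,
$$\Big|\sum_i\langle u_i,z_i*v_i\rangle\Big|\le CN^\theta\mathcal E'. \tag{6}$$

Consider a nonincreasing $\omega_i$. Split $z=z^0+z^1$ with $z^1=\min\{z,N^\theta\}$. Since $z(t)\le t^{-\theta}$, the function $z^0$ is supported in $[0,1/N]$. Young's inequality gives
$$|\langle u_i,z^0*v_i\rangle|\le\frac{N^{\theta-1}}{1-\theta}\,\|u_i\|_{L^2}\|v_i\|_{L^2}.$$

On $(0,\infty)$, the function $z^1$ is absolutely continuous and decreases from $N^\theta$ to $0$. Integration by parts gives, for $0<t\le1$,
$$(z^1*v_i)(t)=N^\theta r_i(t)-z^1(t)r_i(0)+\int_0^t\dot z^1(t-s)\,r_i(s)\,ds.$$
Multiply by $\sqrt{\omega_i(t)}$ and use $\omega_i(t)\le\omega_i(s)$ for $s\le t$. This yields
$$\|\sqrt{\omega_i}\,(z^1*v_i)\|_{L^2(0,1)}\le N^\theta\Big(2\|\sqrt{\omega_i}\,r_i\|_{L^2(0,1)}+\sqrt{\omega_i(0)}\,|r_i(0)|\Big).$$
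Pair this with $u_i/\sqrt{\omega_i}$.

For nondecreasing $\omega_i$, time reversal gives the same bounds with the boundary term at $t=1$. Summing over $i$, with Cauchy–Schwarz and (5), proves (6).

*Step 2: the coupling between links.* Define
$$[u]^2=\frac1{2\pi}\int|\hat z(\xi)|\,\|\hat u(\xi)\|^2d\xi.$$
We claim that
$$[u-v]\le\varepsilon[u]. \tag{7}$$
For quadratic $V$ this is immediate, because $u-v=(I-A)u$. In general, use the identities
$$|\hat z(\xi)|=c_\theta\int_0^\infty\frac{\sigma^{(\theta-1)/2}\,d\sigma}{\sigma+\lambda^2+\xi^2},\qquad \frac1{m^2+\xi^2}=\frac m2\int_0^\infty\frac{|e^{\mathrm i\xi h}-1|^2}{\xi^2}\,e^{-mh}dh,$$
where $c_\theta>0$. By Plancherel's theorem they give
$$[u]^2=\int_0^\infty K(h)\int_{\mathbb R}\|x(t+h)-x(t)\|^2\,dt\,dh$$
with a kernel $K\ge0$ independent of $x$. The same formula holds for $u-v$ and $x-r$. Since $x-r$ is an $\varepsilon$-Lipschitz function of $x$, (7) follows.

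*Step 3: the critical phase.* All the $\hat z_i$ have the same real part and modulus. Hence
$$\sum_i\langle u_i,z_i*u_i\rangle=\frac1{2\pi}\int\operatorname{Re}\hat z\,\|\hat u\|^2d\xi,\qquad \Big|\sum_i\langle u_i,z_i*(u_i-v_i)\rangle\Big|\le\varepsilon[u]^2.$$
Together with (6), this gives
$$\int\big(\operatorname{Re}\hat z-\varepsilon|\hat z|\big)\|\hat u\|^2d\xi\le CN^\theta\mathcal E'. \tag{8}$$
The definition of $\theta$ says precisely that $\varepsilon=\cos\frac{(1-\theta)\pi}2$. Therefore
$$\operatorname{Re}\hat z-\varepsilon|\hat z|=|\hat z|\Big[\cos\Big((1-\theta)\arctan\frac{|\xi|}\lambda\Big)-\cos\frac{(1-\theta)\pi}2\Big].$$
This is nonnegative everywhere, and at least $c\lambda^{\theta-1}$ for $|\xi|\le\lambda$. So (8) implies
$$\int_{|\xi|\le\lambda}\|\hat u\|^2d\xi\le C\lambda^{1-\theta}N^\theta\mathcal E'\qquad(\lambda\ge1).$$
Apply Cauchy–Schwarz on $|\xi|\le1$ and on each dyadic shell:
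$$\|x(1)-x(0)\|\le\frac1{2\pi}\int\min\Big\{1,\frac2{|\xi|}\Big\}\|\hat u\|\,d\xi\le C\sum_{j\ge0}2^{-j\theta/2}\,(N^\theta\mathcal E')^{1/2}.$$
The series converges, which proves (4).

*Step 4: the boundary terms.* Since $\int_0^1\Omega\le\mathcal E$, for each $j\ge1$ we can choose $s_j,s_j'$ with
$$s_j,\ 1-s_j'\in[2^{-j-1},2^{-j}],\qquad \Omega(s_j),\ \Omega(s_j')\le2^{j+1}\mathcal E.$$
On an interval $[s,s']$ of length $\ell'$, the rescaled form of (4) has right side
$$C(N\ell')^\theta\big(\mathcal E+\ell'\Omega(s)+\ell'\Omega(s')\big).$$
This is at most $C(N2^{-j})^\theta\mathcal E$ on $[s_{j+1},s_j]$ and on $[s_j',s_{j+1}']$. It is at most $CN^\theta\mathcal E$ on $[s_1,s_1']$. Summing the square roots and using continuity of $x$ proves the lemma. ∎

**Proof of Theorem III.1(a).** Put
$$P(t)=k\sum_iw_ir_i^2=-\frac d{dt}V(x(t)),\qquad D=\int_0^{T+1}P\,dt.$$
Note that $\|\dot x\|^2\le kP$. In each of the three cases we show that
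$$\|x(t')-x(t)\|^2\le CN^\theta D \tag{9}$$
whenever $J=[t,t']\subset[1,T+1]$ has length at most $\tau$.

*Admissible weights.* Apply Lemma III.1 with $\omega_i=k\bar w_i$. Then $\mathcal E\le(1+M)D$, which gives (9) with $N=k$.

*On–off weights.* It remains to prove (9) with $N=p$. Each indicator $\mathbf 1_{w_i>0}$ is monotone on $J$. So $J$ splits into at most $p+1$ pieces, in whose interiors the active set $S=\{i:w_i>0\}$ is constant.

On one such piece $[t_0,t_1]$, let
$$\Delta(t)=V(x(t))-\min\{V(y):y_i=x_i(t_0)\text{ for }i\notin S\}.$$
By (3),
$$2(1-\varepsilon)\Delta\le\|r_S\|^2\le2(1+\varepsilon)\Delta,\qquad \dot\Delta=-P,\qquad \frac kM\|r_S\|^2\le P\le k\|r_S\|^2.$$
If $\Delta(t_0)=0$, the state is constant on this piece, and we delete the piece. Otherwise $\Delta$ stays positive, and we introduce the clock
$$ds=k\sqrt{\Delta(t)/\Delta(t_0)}\;dt.$$
Since $\dot\Delta\le-2k(1-\varepsilon)\Delta/M$, the piece has length at most $M/(1-\varepsilon)$ in this clock. Moreover,
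$$\int\|r_S\|^2ds\le M\int_{t_0}^{t_1}P\,dt$$
and
$$\int\Big\|\frac{dx}{ds}\Big\|^2ds\le\int_{t_0}^{t_1}P\sqrt{\frac{\Delta(t_0)}{\Delta(t)}}\,dt=2\sqrt{\Delta(t_0)}\Big(\sqrt{\Delta(t_0)}-\sqrt{\Delta(t_1)}\Big)\le2\int_{t_0}^{t_1}P\,dt.$$
Concatenate the pieces and apply Lemma III.1 with $\omega_i=\mathbf 1_{w_i>0}$. The total length is at most $Cp$, and $\mathcal E\le(M+2)D$. This gives (9) with $N=p$.

*Smooth weights.* Let $N=k^{1/(q+1)}$ and $\eta_i=(kw_i-N)_+$. Where $\eta_i>0$ we have $g_i>1/N$. Hence $\eta_i$ is Lipschitz, with $|\dot\eta_i|\le qLN\,kw_i$ almost everywhere.

Writing $kw_i=\eta_i+\min\{kw_i,N\}$ and using $\|\dot r\|\le2\|\dot x\|$, we obtain
$$(1-\varepsilon)\|\dot x\|^2\le\dot x^T\dot r\le-\frac12\frac d{dt}\sum_i\eta_ir_i^2+\frac{qLN}2P+2\sqrt{NP}\,\|\dot x\|.$$
Choose $t_0\in[0,1]$ with $P(t_0)\le D$. Absorb the last term by Young's inequality and integrate from $t_0$ to $T+1$. The result is
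$$\int_1^{T+1}\|\dot x\|^2dt\le CND.$$
Now take $\omega_i=\min\{k\bar w_i,N\}$ on $J$. Then
$$\mathcal E\le(1+M)D+\frac1N\int_J\|\dot x\|^2dt\le CD,$$
and Lemma III.1 gives (9).

*Conclusion.* Adding at most $\lceil T/\tau\rceil$ increments extends (9) to all $t,t'\in[1,T+1]$. Persistence then gives
$$\mu\|r(T+1)\|^2\le\int_1^{T+1}\sum_iw_i(t)\,r_i(T+1)^2\,dt\le\frac{2D}k+CN^\theta D.$$
By (3), $V\le\|r\|^2/(2-2\varepsilon)$. Also $D=V(x(0))-V(x(T+1))$. Therefore
$$V(x(T+1))\le\frac{V(x(0))}{1+cN^{-\theta}}.$$
The hypotheses are invariant under forward time shifts, and $V(x(t))\asymp\|x(t)\|^2$ is nonincreasing. Iteration proves (a). ∎

For sharpness we build a path with $n$ bounded steps and energy of order at least $n^{1+\theta}$. Each coordinate moves only while its edge state is zero or bounded.

**Lemma III.2.** *For every $n\ge1$ there are a symmetric matrix $A$ of size at most $6n$ with $\|A-I\|\le\varepsilon$, and vectors $y_0,\dots,y_n$, such that*
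$$\|y_j-y_{j-1}\|\le C,\qquad \|Ay_0\|^2\ge cn^{1+\theta}.$$
*The coordinates split into blocks $(1,m)$ and $(2,m)$, $0\le m\le n+1$, with these properties:*

- *On block $(1,m)$, the increment $y_j-y_{j-1}$ vanishes for $j>m$, and $Ay_j$ vanishes for $j<m$.*
- *On block $(2,m)$, the increment $y_j-y_{j-1}$ vanishes for $j<m$, and $Ay_j$ vanishes for $j\ge m$.*

*Proof.* Put $\beta=\theta/2$ and $\phi=\pi\beta$, so that $\sin\phi=\varepsilon$. Write $(1-\zeta)^{-\beta}=\sum_{m\ge0}\gamma_m\zeta^m$, and set $\gamma_m=0$ for $m<0$. This sequence is square summable because $\beta<1/2$.

For $1\le j\le n$ define $a_j,b_j\in\ell^2(\mathbb Z)$ by
$$a_j(m)=\gamma_{m-j},\qquad b_j(m)=\gamma_{j-m}.$$
Their Fourier series are $e^{\mathrm ij\xi}(1-e^{\pm\mathrm i\xi})^{-\beta}$. The ratio of the two series does not depend on $j$. It has modulus one and argument in $[-\phi,\phi]$, because $|\arg(1-e^{\mathrm i\xi})|\le\pi/2$.

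Take real combinations $a=\sum\alpha_ja_j$ and $b=\sum\alpha_jb_j$. Parseval's identity gives
$$\|a\|=\|b\|,\qquad \langle a,b\rangle\ge\cos\phi\,\|a\|^2.$$
Consequently
$$\|\cos\phi\,(b,a)-(a,b)\|^2\le\sin^2\!\phi\,\|(a,b)\|^2. \tag{10}$$

For $1\le m\le n$, let $H_m$ be the $m$th coordinate axis of $\ell^2(\mathbb Z)$. Let $H_0$ be spanned by the restrictions of the $b_j$ to $\{m\le0\}$, and $H_{n+1}$ by the restrictions of the $a_j$ to $\{m>n\}$. The orthogonal sum $H=\bigoplus_mH_m$ has dimension at most $3n$ and contains all $a_j$ and $b_j$.

The map $(a,b)\mapsto\cos\phi\,(b,a)-(a,b)$ is symmetric on $H\oplus H$. Restrict it to the span of the vectors $(a_j,b_j)$. By (10) and Theorem II.1, this restriction has a symmetric extension $B$ with $\|B\|\le\varepsilon$. Then $A=I+B$ satisfies
$$A(a_j,b_j)=\cos\phi\,(b_j,a_j).$$
Use orthonormal bases of the two copies of $H_m$ as the blocks $(1,m)$ and $(2,m)$. Define $y_j$ by
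$$Ay_j=\cos\phi\,\Big(\sum_{l\le j}b_l,\ -\sum_{l>j}a_l\Big).$$
Then $y_j-y_{j-1}=(a_j,b_j)$, whose norm depends only on $\beta$. The block properties hold because $a_j$ is supported on $m\ge j$ and $b_j$ on $m\le j$.

Finally, for $1\le m\le n$,
$$\sum_la_l(m)=\gamma_0+\dots+\gamma_{m-1}=\prod_{l=1}^{m-1}\Big(1+\frac\beta l\Big)\ge m^\beta.$$
Hence $\|Ay_0\|^2\ge\cos^2\!\phi\sum_{m=1}^n m^{\theta}\ge cn^{1+\theta}$. ∎

**Proof of Theorem III.1(b).** Part (a) gives the lower bounds. On–off weights are admissible, so the upper bound for $\rho_{\rm adm}$ follows from the on–off bound with $p\ge k$. We treat the on–off and smooth cases together. In the on–off case put $q=0$ and read $g^0$ as $\mathbf 1_{g>0}$.

*The schedule.* Define $h>0$ by $kh(Lh)^q=1$, so that $1/h\asymp k^{1/(q+1)}$. Suppose for now that $Lh\le1$ and that $n\ge1$ satisfies $(n+4)h\le T/8$. Take $A$ and $y_j$ from Lemma III.2, and let $V(x)=\frac12x^TAx$.

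Put $t_j=T/4+(j-n/2)h$ for $j\in\mathbb Z$. On $[0,T/2]$ set $w=g^q$, where
$$g(t)=\begin{cases}\min\{1,L(t_{m+1}-t)_+\}&\text{on block }(1,m),\\ \min\{1,L(t-t_{m-2})_+\}&\text{on block }(2,m).\end{cases}$$
Extend by $W(T-t)=W(t)$ and then periodically.

Since $L\ge16/T$, every weight equals $1$ on one of $[0,T/8]$ and $[3T/8,T/2]$, and equals $0$ on the other. So every weight is monotone on each interval of length $T/4$ and has integral at least $T/4$ per period. The weights therefore belong to the required class.

*The reference path.* Let $y(t)$ interpolate $y(t_j)=y_j$ linearly, and let it be constant outside $[t_0,t_n]$. Write
$$\|f\|_*^2=\int_0^{T/2}\sum_ikw_if_i^2\,dt.$$
A block of $y$ moves only when its weight satisfies $kw\ge k(Lh)^q=1/h$. Thus
$$Q^2:=\int_0^{T/2}\sum_i\frac{\dot y_i^2}{kw_i}\,dt\le\sum_j\|y_j-y_{j-1}\|^2\le Cn.$$

On block $(1,m)$, the weight and $Ay$ are both nonzero only within $[t_{m-1},t_{m+1}]$. On block $(2,m)$ this happens only within $[t_{m-2},t_m]$. On these intervals $kw\le2^q/h$. The block of $Ay$ also has norm at most $C$ there, since it vanishes at one endpoint and the steps are bounded. Summing over the $2(n+2)$ blocks gives $\|Ay\|_*^2\le Cn$.

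*The true solution.* Let $x(0)=y_0$ and $d=x-y$. Then
$$\dot d=-kWAd-kWAy-\dot y,\qquad d(0)=0.$$
Multiplying by $(Ad)^T$ and integrating gives
$$0\le V(d(T/2))\le-\|Ad\|_*^2+\|Ad\|_*\big(\|Ay\|_*+Q\big).$$
So $\|Ax\|_*\le2\|Ay\|_*+Q$, and
$$V(x(0))-V(x(T/2))=\|Ax\|_*^2\le Cn.$$
Since $V(y_0)\ge\frac14\|Ay_0\|^2\ge cn^{1+\theta}$, we obtain
$$V(x(T/2))\ge(1-Cn^{-\theta})\,V(x(0)). \tag{11}$$

Let $\Phi$ be the transition matrix over $[0,T/2]$. Each $W(t)A$ is self-adjoint for the inner product $\langle x,Ax'\rangle$, and the second half-period reverses the first. The transition matrix over a period is therefore $\Phi^\dagger\Phi$, with the adjoint taken in that inner product. By (11), it has an eigenvalue at least $1-Cn^{-\theta}$. Once $n$ exceeds a fixed constant, the rate is at most $Cn^{-\theta}$.

*Choice of $n$.* In the smooth case take $n=\lfloor T/(8h)\rfloor-4$. In the on–off case take the smaller of this number and $\lfloor p/6\rfloor$, and add decoupled, permanently active coordinates to reach dimension $p$. This proves the upper bounds unless $k$ or $p$ is bounded by a constant.

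For bounded $k$, it suffices that every rate is at most $2k$. For bounded $p\ge2$, use
$$A=\begin{bmatrix}1&\varepsilon\\ \varepsilon&1\end{bmatrix},\qquad x(0)=(-\varepsilon,1),$$
padded in the same way. Activate link 1 on $[0,T/4)$ and link 2 on $[T/4,T/2]$, then reflect as before. The state is at rest in the first phase. The second phase leaves $x_1$ fixed, so it retains at least the fraction $\varepsilon^2$ of $V$. The rate is thus at most $(2/T)\ln(1/\varepsilon)$ for every $k$. ∎

**Note III.1.** In the on–off part of (a), $p$ enters only as a bound on the number of distinct switching instants in an interval of length $\tau$. If there are at most $\nu\ge1$ such instants, the rate is at least $c\min\{k,\nu\}^{-\theta}$. Switching links on a common clock therefore gives a rate bounded below independently of both gain and network size.

**Corollary III.1** (Gain margin). *Let $\mu,\tau\le T/4$, $k\ge1$, $p\ge2$ and $\alpha>0$. Consider*
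$$\dot r=\alpha r-kAW(t)r$$
*with on–off weights and symmetric $A$ satisfying $\|A-I\|\le\varepsilon$. Every such system is exponentially stable if $\min\{k,p\}\le c\,\alpha^{-1/\theta}$. Some such system is exponentially unstable if $\min\{k,p\}\ge C\alpha^{-1/\theta}$.*

*Proof.* The function $e^{-\alpha t}r(t)$ solves (1). Compare $\alpha$ with the rates in Theorem III.1. ∎

In particular, for every sufficiently small drift $\alpha$, there is a network that synchronizes at $k=1$ and diverges at a larger gain under the same link schedule.

## IV. Example

The table evaluates the laws of Theorem III.1(b) at three condition numbers. The last column is the case $w_i=g_i^2$ with Lipschitz $g_i$.

| $\kappa$ | $\theta$ | on–off, $k\le p$ | on–off, $k\ge p$ | smooth, worst over all sizes |
|---|---|---|---|---|
| $3$ | $1/3$ | $k^{-1/3}$ | $p^{-1/3}$ | $k^{-1/9}$ |
| $3+2\sqrt2$ | $1/2$ | $k^{-1/2}$ | $p^{-1/2}$ | $k^{-1/6}$ |
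| $7+4\sqrt3$ | $2/3$ | $k^{-2/3}$ | $p^{-2/3}$ | $k^{-2/9}$ |

Take $\kappa=3$ and $k=p$. The estimate of [2] is of order $p^{-2}$, while the true worst rate for on–off links is of order $p^{-1/3}$. The extremal network is built from the coefficients $1,\frac16,\frac7{72},\dots$ of $(1-\zeta)^{-1/6}$, and its links carry square waves with staggered edges. If the same links switched simultaneously, Note III.1 would give a rate bounded below independently of $p$.

## V. Concluding Remarks

For persistently excited links with a dwell time, the condition number of the edge Laplacian determines an exact high-gain exponent. With on–off links, the worst rate falls like $k^{-\theta}$ until $k$ is of order $p$, and then saturates at order $p^{-\theta}$. Weights $g_i^q$ with Lipschitz $g_i$ divide the gain exponent by $q+1$. Nonlinear potentials with the same Hessian bounds have the same worst-case order as quadratic ones.

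Two cases are not settled here. First, the dwell time is used to choose one time direction for each link in Lemma III.1. Without it our slow examples remain valid, but we have not proved that $\theta$ is still the exact gain exponent. Second, edge Laplacians of graphs with cycles are singular and fall outside (3).
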